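# Pseudo-Bound Sweeps: Kernighan–Lin meets the Exact Recovery Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pseudo-bound optimization was proposed as an eigenvector-free alternative to spectral clustering. It moves points in the order of their margins and keeps the best intermediate partition. If points are exchanged in pairs and the bound is re-estimated after each exchange, the result is a Kernighan–Lin pass. We prove that this local search, started from a random partition, is statistically optimal for two equal clusters with Gaussian affinity noise. It recovers the clusters exactly down to the information-theoretic threshold, with the sharp constant. It attains the optimal error exponent down to one eighth of the threshold signal-to-noise ratio. The reason is an instability: a single pass amplifies a correlation of order $n^{-1/2}$ to a constant. The proof reduces the pass exactly to a first-passage problem for independent Gaussian paths.

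## 1. Introduction and Motivation

Kernel K-means and average association split a set of $n$ points with symmetric affinities $A_{pq}$ by minimizing

$$E(S)=-\frac{\sum_{p,q\in S}A_{pq}}{|S|}-\frac{\sum_{p,q\in\bar S}A_{pq}}{|\bar S|}.\tag{1}$$

Spectral relaxations of (1) have sharp recovery guarantees. The sharp guarantees for methods that only move points between clusters assume a good initial partition, usually computed from eigenvectors. Tang, Ben Ayed, Marin and Boykov [21] suggested that *pseudo-bound* optimization might rival spectral relaxation without any eigenvectors. Their evidence was one synthetic example. We prove this, at the optimal threshold, for a re-estimated form of their method.

### 1.1. Bounds and pseudo-bounds

Let $n=2N$. We consider balanced partitions, encoded by $s\in\{\pm1\}^n$ with $\sum_p s_p=0$. The diagonal of $A$ then adds only a constant to (1), so we set it to zero. Up to a constant, $E=-Q(s)/n$, where

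$$Q(s)=s^TAs=\sum_p x_p(s),\qquad x_p(s)=s_p(As)_p .$$

We call $x_p(s)$ the *margin* of $p$. Exchanging points $p$ and $q$ changes $Q$ by

$$-4x_p-4x_q+8s_ps_qA_{pq}.\tag{2}$$

A diagonal shift $A+\lambda I$ does not change the optimal partition [17]. The linear kernel K-means surrogate for this matrix charges $\frac2N(x_p+\lambda)$ for moving $p$, plus a term depending only on $s_p$. As $\lambda$ decreases, points therefore leave each cluster in increasing order of margin. Pseudo-bound optimization [20, 21] scans all $\lambda$ and keeps the partition of lowest energy.

### 1.2. Towards re-estimated sweeps

We modify this scan in two ways. Points move in pairs, which preserves balance, and margins are updated during the scan.

> **Algorithm 1: Re-estimated sweeps**
>
> Start from a uniformly random balanced $s$ and repeat the following *sweep*.
>
> 1. Set $s^{(0)}=s$ and mark all points as unmoved.
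> 2. For $j=0,\dots,N-1$, take from each cluster the unmoved point with the smallest margin $x_p(s^{(j)})$. Exchange these two points to obtain $s^{(j+1)}$.
> 3. Replace $s$ by the $s^{(j)}$ of lowest energy.

A sweep takes $O(n^2)$ operations, the same order as one bound evaluation. It is the Kernighan–Lin pass [10] in its fast form, where the two points of a pair are selected separately. Similar chains of moves have been used to improve K-means [6].

### 1.3. Previous guarantees for planted clusters

We use the standard Gaussian model. For hidden balanced labels $z$ and $p<q$, let

$$A_{pq}=a_0+\frac{\theta}{n}z_pz_q+W_{pq},\qquad W_{pq}\ \text{i.i.d. }\mathcal N(0,1/n).\tag{3}$$

Algorithm 1 is unaffected by $a_0$, so we take $a_0=0$. The exact recovery threshold is $\theta=\sqrt{2\log n}$, and the top eigenvector attains it [1]. The minimax error fraction for this noise model is $e^{-(1+o(1))\theta^2/2}$ [7].

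Table 1 lists guarantees for combinatorial heuristics that need no informative start. They were proved for the Bernoulli analogue of (3), where, for dense graphs, $\theta$ is of order $\sqrt n$ times the gap between the edge probabilities.

| method | noise | sufficient $\theta$ |
|---|---|---|
| Metropolis [8] | Bernoulli | $n^{1/3+\varepsilon}$ |
| generic hill climbing [4] | Bernoulli | $Cn^{1/4}\log^3 n$ |
| greedy growing [5] | Bernoulli | $n^{\varepsilon}$ |
| specially designed hill climbing [4] | Bernoulli | $C\log^3 n$ |
| Algorithm 1 (this paper) | Gaussian | $\sqrt{\kappa\log n}$, any fixed $\kappa>2$ |

*Table 1: Signal strength that guarantees exact recovery.*

Lloyd-type iterations attain optimal rates after a warm start [14, 15]. Certain positive-temperature dynamics achieve partial recovery without one [12]. Guarantees for the global minimizer of (1) appear in [22].

### 1.4. Summary of contributions

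Theorem 1 shows that Algorithm 1 attains the exact recovery threshold and the optimal error exponent. To our knowledge, it is the first guarantee at the sharp threshold for a classical partitioning heuristic from a random start. Corollary 1 transfers it to high-dimensional mixtures on which ordinary bound optimization cannot move any point.

The main step is the analysis of one sweep (Theorem 2). Heuristically, after a fraction $u$ of the sweep, the correlation $m(u)$ with the truth satisfies

$$m(u)\approx\text{noise}+\theta\int_0^u\sqrt{\frac{2}{\pi(u-v)}}\;m(v)\,dv .$$

It therefore grows like $n^{-1/2}e^{2\theta^2u}$. Sections 3–5 prove the required lower bound and handle the nonlinear phase that follows.

The results concern two equal clusters and Gaussian noise. We do not analyze the unmodified iteration of [21], and we do not claim that the constant $1/4$ below is necessary.

## 2. Optimal Recovery

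Throughout, $\theta^2=\kappa\log n$ with $\kappa$ fixed. Errors are counted up to the global sign of $z$. "With high probability" means with probability tending to one as $n\to\infty$.

**Theorem 1. (Optimal recovery)** *Let $\kappa>1/4$ and $\varepsilon>0$. There is $C=C(\kappa,\varepsilon)$ such that, with high probability, Algorithm 1 misclassifies at most*

$$n^{1-\kappa/2+\varepsilon}$$

*points after $C\log n$ sweeps and after every later sweep. If $\kappa>2$, it returns $\pm z$, which is also the global minimizer of (1) over balanced partitions.*

*Proof.* Appendix C derives this from Theorem 2. ∎

**Theorem 2. (One sweep)** *Let $\kappa>1/4$. For the first sweep put $m_j=\langle s^{(j)},z\rangle/n$, and let $T=\lfloor(1-\delta)N\rfloor$. Then*

$$\lim_{\delta\to0}\ \liminf_{n\to\infty}\ \Pr\big(|m_T|\ge\delta^2/9\big)=1 .$$

*Proof.* See Section 5. ∎

**Sharpness:** For completeness we recall why $\kappa=2$ cannot be improved. The variables $z_p(Wz)_p$ have the law of independent $\mathcal N(0,1-2/n)$ variables plus one common $\mathcal N(0,1/n)$ variable. For $\kappa<2$, with high probability each true cluster therefore contains a point with $x_p(z)<-3$. By (2), exchanging these two points increases $Q$. Maximizing $Q$ is the MAP rule for a uniformly random balanced $z$, so every estimator fails to recover $z$ with high probability.

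**Corollary 1.** *Let $I_p=z_pv+\mathcal N(0,I)$ be independent features in $\mathbb R^{d+1}$, with $d\ge n^4$ and $\|v\|^4=\kappa d\log n/n$. Theorem 1 holds for the affinities $\langle I_p,I_q\rangle$, $p\neq q$. In contrast, with high probability every balanced partition is a fixed point of the standard K-means iteration.*

*Proof.* See Appendix D. The failure of K-means in high dimensions was observed in [19]. ∎

## 3. Particle Form of the First Sweep

Replacing $z$ by $-z$ if necessary, assume $m_0\ge0$. Each point has a *side* $s^{(0)}_p$ and a *class* $\omega_p=s^{(0)}_pz_p$. If $L_j$ is the set of points unmoved after $j$ exchanges, then

$$m_j=\frac1N\sum_{p\in L_j}\omega_p-m_0,\qquad |m_{j+1}-m_j|\le\frac2N.\tag{4}$$

Let $\xi_1,\dots,\xi_{N-1}$ be i.i.d. $\mathcal N(0,1/N)$, and define

$$X(j)=\sum_{i>j}\xi_i-\sum_{i\le j}\xi_i,\qquad 0\le j\le N-1 .$$

This Gaussian path is stationary, with covariance $(N-1-2|i-j|)/N$.

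**Proposition 1.** *Give each point an independent copy $X_p$ of $X$. At step $j$, remove from each side the remaining point with the lowest position $X_p(j)+\theta m_j\omega_p$, where $m_j$ is given by (4). The resulting sequence $(L_j)$ has the same law as in Algorithm 1.*

*Proof.* See Appendix A. ∎

From now on we work with this particle system.

**Barriers:** A path *clears* a sequence $b$ *up to* $t$ if $X(j)>b_j$ for all $j<t$. Let $F_t(b)$ be the probability of this event. Fix a side, and let $\tau_j$ be the position of the point removed from it at step $j$. Put

$$b_j^{\pm}=\tau_j\mp\theta m_j,\qquad F_t^\pm=F_t(b^\pm),\qquad D_t=F_t^+-F_t^- .$$

A point of class $\pm$ on this side belongs to $L_t$ exactly when its path clears $b^\pm$ up to $t$. Write $\bar D_t$ for the average of $D_t$ over the two sides.

**Proposition 2.** *Let $\nu=n^{-1/2}\log n$. The following hold on both sides, for all $t\le T$ and $i<j<T$, outside an event whose probability vanishes as $n\to\infty$ and then $\delta\to0$:*

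$$m_t=\bar D_t+\zeta_t,\qquad|\zeta_t|\le\nu,\qquad \zeta_t\ge\delta n^{-1/2}\ \text{ if } t\le3\delta N,\tag{5}$$

$$\Big|\tfrac12(F_t^++F_t^-)-(1-t/N)\Big|\le\nu,\tag{6}$$

$$|\tau_t|\le\theta|m_t|+C\theta,\qquad \tau_j\ge\tau_i-\theta|m_j-m_i|-C\theta\sqrt{(j-i)/N}.\tag{7}$$

*Proof.* See Appendix A. ∎

Fix a realization satisfying (5)–(7). The barriers are now deterministic, and probabilities in Sections 4 and 5 refer to a fresh path $X$. Statements about $b^\pm$ and $D_t$ apply to each side.

If $m_j\ge0$ for all $j<t$, then $b^+\le b^-$ before $t$, and so

$$0\le D_t\le2(m_t+\nu),\qquad F_t^+\ge1-t/N-\nu\ge\delta/2.\tag{8}$$

Induction using (5) gives

$$m_t\ge\delta n^{-1/2}\qquad(t\le3\delta N).\tag{9}$$

## 4. Barrier Analysis

**Constants:** Fix $\rho<2$ with $\rho\kappa>1/2$, and put $c_0=112^{-2}$. Take $\delta$ so small that $\rho\kappa(1-6\delta)>1/2$ and $\delta\le c_0/(10\kappa)$. Positive constants $c,C$ may depend on all fixed parameters, and $n$ is always large. Put

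$$\mu=\theta^{-50},\qquad T'=\lfloor(1-4\delta)N\rfloor .$$

Call $t\le T'$ *calm* if $0\le m_j\le\mu$ for all $j<t$. For calm $t$, relations (4), (6) and (8) give

$$|F_j^\pm-(1-j/N)|\le2\mu\qquad(j\le t).\tag{10}$$

### 4.1. Gaussian tools

**(G1)** The function $F_t(b)$ is nonincreasing in $b$. It is log-concave in $b$, because marginals of log-concave functions are log-concave [16].

**(G2)** For a sequence $g$ put $\|g\|^2=g_0^2+g_T^2+N\sum_{j=1}^T(g_j-g_{j-1})^2$. For every set $\mathcal E$ of paths on $\{0,\dots,T\}$,

$$\Pr(X+g\in\mathcal E)\le e^{C\|g\|^2}\Pr(X\in\mathcal E)^{1/2},\qquad |\Pr(X+g\in\mathcal E)-\Pr(X\in\mathcal E)|\le C\|g\| .$$

Indeed, adding $g$ amounts to shifting each $\xi_j$, $j\le T$, by $(g_{j-1}-g_j)/2$, and shifting $Z=\sum_{i>T}\xi_i$ by $(g_0+g_T)/2$. The variance of $Z$ is at least $\delta/2$. Apply Cauchy–Schwarz to the Gaussian likelihood ratio.

**(G3)** Given $X(0),\dots,X(j)$,

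$$X(j+k)-X(j)=-\frac{k\,(X(0)+X(j))}{N-1-j}+2\beta(k/N),$$

where $\beta$ is an independent Brownian bridge of length $(N-1-j)/N$. Also $\Pr(\max|X|>x)\le Ce^{-cx^2}$. Call a path *tame* at $j$ if $|X(i)|\le\log\theta$ for all $i\le j$. Tameness fails with probability smaller than any power of $1/\theta$.

Log-concavity lets us bound the effect of a very small barrier gap by testing a larger one. Suppose that $t\le T$, that $0<\lambda\le1$, and that $0\le\lambda g_j\le2\theta m_j$ for all $j<t$. Then, for $\Delta\ge0$,

$$F_t(b^+-g)-F_t^+\ge\Delta\quad\Longrightarrow\quad D_t\ge\frac{\lambda\Delta}{1+2\Delta/\delta}.\tag{11}$$

To see this, note that (G1) gives $F_t^-\le F_t(b^++\lambda g)\le F_t^+(1+\Delta/F_t^+)^{-\lambda}$. Now use $1-(1+x)^{-\lambda}\ge\lambda x/(1+x)$ and (8).

### 4.2. The ideal barrier

Define $b^*$ recursively by $F_t(b^*)=1-t/N$ for $t\le N-1$. Thus $X$ first fails to clear $b^*$ at each given step with probability $1/N$. This is an inverse first-passage problem [2]; see [11] for its connection with particle removal.

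**Lemma 1.**

*(a) The sequence $b^*$ is nondecreasing. Moreover $|b_j^*|\le C\theta$ for $j\le T$, and $|b_j^*|\le C$ for $\delta N\le j\le T$.*

*(b) For $\delta N\le u\le j\le T$ and $0<y\le1$,*

$$\Pr\big(X(i)>b_u^*\text{ for all }i\le u,\ X(j)\le b_u^*+y\big)\ge cy^2 .$$

*Consequently $b_j^*-b_u^*\le C\sqrt{(j-u)/N}$.*

*(c) For $\theta^{-3}\le y\le\theta^{-1}$, $k=\lceil y^2N\rceil$ and $t\le T'$,*

$$\Pr\big(\exists j\in[t-2k,t]:\ X\text{ clears }b^*\text{ up to }j,\ X(j)\le b_j^*+y\big)\le13y^2 .$$

**Lemma 2.** *If $t$ is calm and $b=b^\pm$, then $X$ clears $b^*$ but not $b$ up to $t$ with probability at most $\theta^{-8}$. Hence, by (G2),*

$$F_t(b+g)\ge F_t(b^*+g)-O(\theta^{-4})\quad\text{whenever }\|g\|=O(1).\tag{12}$$

The next lemma measures how many paths are saved when a barrier is lowered. Fix a nonzero Lipschitz function $\psi:\mathbb R\to[0,1]$ supported in some interval $[1/R,R]$. For a time $t$ and an amplitude $a>0$, put

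$$v_j=\theta^2(t-j)/N,\qquad g_j=\frac a\theta\,\psi(v_j),\qquad k=\lceil RN/\theta^2\rceil+1.\tag{13}$$

Then $\|g\|=O(1)$. Call $t$ *flat* if $b_t^*-b_{t-k}^*\le\theta^{-3/2}$.

**Lemma 3.**

*(a) There are $a,c>0$ such that $F_t(b^+-g)-F_t^+\ge c\theta^{-2}$ for all calm $t\ge2\delta N$.*

*(b) For each $J<\int_0^\infty\psi(v)(2\pi v)^{-1/2}dv$ there is $a>0$ such that $F_t(b^+-g)-F_t^+\ge aJ\theta^{-2}$ for all flat calm $t\ge2\delta N$.*

*Proofs.* See Appendix B. ∎

## 5. Growth of the Correlation

This section proves Theorem 2. Let $t_1$ be the first time at which $m_t>\mu$.

### 5.1. No sudden rise

Put $y=\sqrt{c_0}/\theta$ and $k_0=\lceil y^2N\rceil$. We claim that, for calm $t\ge1$ and $\max(0,t-k_0)\le u\le t$,

$$m_t\le m_u+\tfrac14\bar m+2\nu,\qquad\text{where }\bar m=\max_{j<t}m_j.\tag{14}$$

Let $b'$ equal $b^-$ before $u$ and $b^+$ from $u$ on. A path that clears $b^+$ but not $b^-$ up to $t$ either fails $b^-$ before $u$ or clears $b'$. Hence

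$$D_t\le D_u+F_t(b')-F_t^- .$$

Let $g$ equal $0$ until $t-2k_0$, equal $y$ from $t-k_0$ on, and be linear in between. Then $\|g\|=O(1)$, and $b^-\le b'+\lambda g$ with $\lambda=2\theta\bar m/y\le1$. By (12) and Lemma 1(c),

$$F_t(b'+g)\ge F_t(b^-+g)\ge1-t/N-13y^2-O(\theta^{-4}).$$

On the other hand, $F_t(b')\le1-t/N+2\mu$ by (10). Log-concavity gives

$$F_t(b')-F_t^-\le\lambda F_t(b')\log\frac{F_t(b')}{F_t(b'+g)}\le14\lambda y^2=\tfrac14\bar m .$$

Averaging over the sides and using (5) proves (14).

Iterating (14) yields $m_t\le C\nu(4/3)^{t/k_0}$ for calm $t$. For $t\le3\delta N$ this is at most $C\nu n^{0.3}<\mu$. Together with (9), this shows that $t_1>3\delta N$.

### 5.2. Exponential growth

Since $2\int_0^\infty e^{-\rho v}(2\pi v)^{-1/2}dv=\sqrt{2/\rho}>1$, we can choose $\psi(v)\le e^{-\rho v}$ and $J>1/2$ in Lemma 3.

Let $t\ge2\delta N$ be calm, and suppose that $m_j\ge f\psi(v_j)$ for all $j<t$, where $f>0$. Then $f=O(\mu)$, so (11) applies with $\lambda=2\theta^2f/a$. For some $c_1\in(0,1)$ it gives

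$$D_t\ge c_1f\ \text{ always},\qquad D_t\ge(1+c_1)f\ \text{ if }t\text{ is flat}.\tag{15}$$

Put $t_0=\lceil2\delta N\rceil$. Call $j\in[t_0,T']$ *steep* if $b^*_{j+k}-b^*_{j-k}>\theta^{-3/2}$. By Lemma 1(a), these differences are nonnegative and sum to $O(k)$. So only $O(k\theta^{3/2})=o(N)$ indices are steep.

Choose $\Lambda$ with $c_1e^{\Lambda/R}\ge2$, and define

$$f_{t_0}=\frac{n^{-1/2}}{\theta},\qquad f_{j+1}=\begin{cases}f_j\,e^{-\Lambda\theta^2/N}&\text{if $j$ is steep},\\ f_j\,e^{\rho\theta^2/N}&\text{otherwise.}\end{cases}$$

Uniformly in $t\in[t_0,T']$,

$$f_t=n^{-1/2+\rho\kappa(t/N-2\delta)+o(1)}.\tag{16}$$

We show by induction that $m_t\ge f_t$ for $t_0\le t\le\min(t_1,T')$. For $t\le t_0+k$ this follows from (9). Any later $t$ in this range is calm by the induction hypothesis. There are two cases.

- If $t$ is flat, use $f_j\ge f_te^{-\rho v_j}\ge f_t\psi(v_j)$ for $t-k\le j<t$.
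- If $t$ is not flat, all these $j$ are steep. Then $f_j=f_te^{\Lambda v_j}\ge e^{\Lambda/R}f_t\psi(v_j)$.

In both cases (5) and (15) give $m_t\ge(1+c_1)f_t+\zeta_t$. If $t\le3\delta N$, then $\zeta_t\ge0$. Otherwise (16) gives $\nu=o(f_t)$. This completes the induction.

By (16), $f_{T'}>1$, whereas $m_t\le1$. Therefore $t_1\le T'$, and $t_1$ is calm.

### 5.3. Persistence

After $t_1$ the barriers need not resemble $b^*$. We show that nevertheless

$$m_t\ge e^{-C\log^2\theta}\qquad(t_1\le t\le T).\tag{17}$$

This holds at $t_1$. Arguing by induction, let $t>t_1$ and assume $m_j\ge0$ for all $j<t$. All constants below are independent of $t$.

**Saved paths at time $t_1$:** By (14), $m_j\ge\mu/2$ on $[t_1-k_0,t_1]$. Take a new $\psi$ supported in $[c_0/2,c_0]$, and let $g$ be the sequence given by Lemma 3(a) at time $t_1$. It vanishes from $t_1$ on. The paths that clear $b^+-g$ but not $b^+$ up to $t_1$ have probability at least $c\theta^{-2}$.

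Put $y=\theta^{-3}$. By Lemma 1(c), Lemma 2 and (10),

$$\Pr\big(X\text{ clears }b^+\text{ up to }t_1,\ X(t_1)\le b^*_{t_1}+y\big)\le13y^2+\theta^{-8}+2\mu\le14y^2 .$$

By (G2), the same probability with $b^+-g$ in place of $b^+$ is $O(y)=o(\theta^{-2})$. Hence the following event $\mathcal E$ has probability at least $c\theta^{-2}$: the path clears $b^+-g$ but not $b^+$ up to $t_1$, it is tame at $t_1$, and $X(t_1)>b^*_{t_1}+y$.

**The later barrier:** Let $t_1\le j<t$ and $r=(j-t_1)/N$. Since $F^-$ is nonincreasing, (6) gives

$$F^+_{t_1}-F^+_{j+1}\le2r+2/N+4\nu .$$

Suppose $y'=\min(1,b_j^+-b^*_{t_1})$ is positive. By Lemma 1(b) and Lemma 2, the left side is at least $cy'^2-\theta^{-8}$. Also $b_j^+\le C$, by (8). Therefore

$$b_j^+\le b^*_{t_1}+y/4+C_1\sqrt r\tag{18}$$

for a constant $C_1$.

**Survival of the saved paths:** On $\mathcal E$, (G3) gives $X(j)-X(t_1)\ge2\beta(r)-C_2r\log\theta$. Independently of $\mathcal E$, the bridge satisfies $\min 2\beta>-y/4$ with probability at least $cy^2$. Define $h_j=0$ for $j\le t_1$, and

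$$h_j=(C_1\sqrt r-y/2)_++C_2\,r\log\theta\qquad(j>t_1).$$

Then $\|h\|^2=O(\log^2\theta)$. When both events occur, (18) shows that $X+h$ clears $b^+-g$ but not $b^+$ up to $t$. By (G2),

$$F_t(b^+-g)-F_t^+\ge(c\theta^{-2}y^2)^2e^{-C\|h\|^2}\ge e^{-C\log^2\theta}.$$

Apply (11) with $\lambda=\theta^2\mu/a$, and then (5). Since $\nu=o(e^{-C\log^2\theta})$ for every fixed $C$, this proves (17).

### 5.4. Growth to a constant

Now $m_j\ge0$ for all $j\le T$. Suppose that $m_j\ge f>0$ for $u\le j<t$, where $t\le T$ and $h=(t-u)/N\ge\theta^{-1/2}$. We claim that

$$m_t\ge\frac\delta8\,h\lambda-\nu,\qquad\text{where }\lambda=\min(1,f\sqrt\theta).\tag{19}$$

It suffices to show $D_t\ge\delta h\lambda/8$. If $F_t^-<\delta/2$, then (6) gives $D_t\ge\delta-2\nu$, which is enough.

Otherwise $b_j^-\le C$ for all $j<t$. Let $b'$ equal $b^+$ before $u$ and $b^-$ from $u$ on. Let $b''$ be $b'$ lowered by $\sqrt\theta$ from $u$ on. Then $F_t(b')\ge F_t^-$, and

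$$F_t(b'')\ge F_u^+-\Pr(\min X\le C-\sqrt\theta)\ge F_t^-+h/2 .$$

Since $b^+\le(1-\lambda)b'+\lambda b''$, log-concavity gives

$$F_t^+\ge F_t^-(1+h/2)^\lambda\ge F_t^-+\delta h\lambda/8 .$$

This proves (19).

Use (19) with windows of $\lceil24N/(\delta\sqrt\theta)\rceil$ steps. A lower bound $f\in[\nu,\theta^{-1/2}]$ that holds from some time until $T$ improves to $2f$ one window later. Starting from (17), we reach the lower bound $\theta^{-1/2}$ after $O(\log^2\theta)$ windows, that is, after $o(N)$ steps.

Thus $m_j\ge\theta^{-1/2}$ on $[(1-3\delta)N,T]$. A last application of (19), with $h\ge\delta$, gives $m_T\ge\delta^2/8-\nu$. This proves Theorem 2. ∎

## APPENDIX A (the particle system)

**Proof of Proposition 1.** Condition on $s=s^{(0)}$. The matrix $\tilde W_{pq}=s_ps_qW_{pq}$, with zero diagonal, has the law of $W$. For $p\in L_j$ put $r_p(j)=\sum_{q\in L_j}\tilde W_{pq}$. Then

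$$x_p(s^{(j)})=\theta m_j\omega_p-\theta/n+2r_p(j)-r_p(0).$$

Likewise $X_p(j)=2R_p(j)-R_p(0)$, where $R_p(j)=\sum_{i>j}\xi_{p,i}$.

Let $\Pi_L$ restrict a vector to $L$ and subtract its mean. Selections depend only on such centered vectors. It therefore suffices to compare the evolutions of $\Pi_{L_j}r(j)$ and $\Pi_{L_j}R(j)$.

For a fixed set of $\ell$ points, the row sums have covariance $((\ell-2)I+\mathbf 1\mathbf 1^T)/n$. After centering they are isotropic with variance $(\ell-2)/n$. In particular, the initial laws agree.

Given $r(0),\dots,r(j)$, the matrix $\tilde W$ on $L_j$ is an i.i.d. Gaussian matrix conditioned on having row sums $r(j)$. This follows by induction. The next pair is already determined. After its two rows are revealed, the only constraint on the remaining matrix is that its row sums equal $r(j+1)$.

Now fix $L=L_j$, $\ell=|L|$ and $L'=L\setminus\{p,q\}$. In the unconditioned matrix,

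$$U=\Pi_{L'}r(j+1)\qquad\text{and}\qquad V=\Pi_{L'}\big(r(j)-r(j+1)\big)$$

are independent and isotropic, with variances $(\ell-4)/n$ and $2/n$. The vector $r(j)$ is determined by $U+V$ together with $r_p(j)$, $r_q(j)$ and $\sum_{i\in L'}r_i(j)$. These three statistics are invariant under permutations of $L'$. They are therefore uncorrelated with $(U,V)$, and hence independent of it.

So the transition law is that of $U$ given $U+V$. The same is true for $R$, because $R_i(j+1)$ and $\xi_{i,j+1}$ have exactly these two variances. ∎

**Proof of Proposition 2.** The *history* is the list of removed points and their positions at removal. All the assertions concern only the history.

With high probability, all paths satisfy

$$|X_p(j)|\le10\sqrt{\log n},\qquad |X_p(j)-X_p(i)|\le10\sqrt{(j-i)\log n/N}.$$

The point removed at step $j$ had position above $\tau_i$ at step $i$. This gives (7).

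For (5) and (6) we use a threshold construction in the spirit of Sellke [18]. Given the history before step $t$, the remaining paths are independent, each conditioned to clear its own barrier $b$. For each combination of side and class, let

$$G_t(x)=\Pr\big(X\text{ clears }b\text{ up to }t,\ X(t)>x\big).$$

This function decreases continuously and strictly from $F_t(b)$ to $0$. The values $G_t(X_p(t))$ are conditionally independent and uniform on $(0,F_t(b))$. A point survives step $t$ exactly when its value is below $F_{t+1}(b)$.

Construct a second system from independent uniform variables $U_p$ on $(0,1)$, drawn once. At step $t$, use $G_t^{-1}(U_p)$ in place of $X_p(t)$. Given the history, the remaining $U_p$ are again independent and uniform on $(0,F_t(b))$. The two histories therefore have the same law. In the second system, $p\in L_t$ exactly when $U_p<F_t(b)$.

Each side initially has $N(1\pm m_0)/2$ points of class $\pm$. The number remaining, divided by $N$, is

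$$\tfrac12(1\pm m_0)F_t^\pm+e^\pm(F_t^\pm),$$

where $e^\pm(x)=N^{-1}\sum_p(\mathbf 1[U_p<x]-x)$ and the sum runs over the points of that side and class. With high probability, $m_0$ and all $\sup|e^\pm|$ are below $\nu/10$. Each side has $N-t$ points left, which gives (6). Equation (4) gives

$$\zeta_t=m_0\Big(\tfrac12\sum_{\text{sides}}(F_t^++F_t^-)-1\Big)+\sum_{\text{sides}}\big(e^+(F_t^+)-e^-(F_t^-)\big),$$

so $|\zeta_t|\le\nu$.

For $t\le3\delta N$, (6) implies $F_t^\pm\ge1-7\delta$. The variable $\sqrt n\,m_0$ converges in law to $|\mathcal N(0,1)|$, and the processes $\sqrt n\,e^\pm$ converge to Brownian bridges. Hence, with limiting probability tending to one as $\delta\to0$,

$$\sqrt n\,m_0\ge\delta^{1/4},\qquad \sqrt n\sup_{x\ge1-7\delta}|e^\pm(x)|\le\delta^{1/3}.$$

For small $\delta$ this gives $\sqrt n\,\zeta_t\ge(1-14\delta)\delta^{1/4}-4\delta^{1/3}\ge\delta$. ∎

## APPENDIX B (barrier estimates)

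Let $H$ be the first $j$ with $X(j)\le b_j^*$, so that $\Pr(H=j)=1/N$. Let $B$ be a standard Brownian motion.

**Proof of Lemma 1.** (a) Suppose $b_0^*\le\dots\le b_j^*$. By stationarity,

$$\Pr\big(H>j,\ X(j+1)\le b_j^*\big)\le\Pr\big(X(i)>b^*_{i-1}\text{ for }1\le i\le j,\ X(j+1)\le b_j^*\big)=\frac1N .$$

Hence $b^*_{j+1}\ge b_j^*$. The bounds follow from Gaussian tails and three facts:

- $\Pr(X(0)\le b_0^*)=1/N$;
- $\Pr(X(j)>b_j^*)\ge\delta/2$ for $j\le T$;
- $\Pr(\min X\le b_j^*)\ge\delta$ for $j\ge\delta N$.

(b) Write $X(i)=Z+B(T/N)-2B(i/N)$, with $Z$ as in (G2) and independent of $B$. Require

$$2\big(B(u/N)-B(r)\big)>-y/2\ \text{ for all }r\le u/N,\qquad B(u/N)\le1 .$$

By time reversal and the reflection principle, this has probability at least $cy$. Also require $B(j/N)-B(u/N)\in[0,1]$ and $|B(T/N)-B(j/N)|\le1$, which costs a constant factor.

Given such a $B$, the variable $Z$ places $X(u)$ in $(b_u^*+y/2,\,b_u^*+y)$ with probability at least $cy$. The stated event then holds.

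Now take $y=\min(1,b_j^*-b_u^*)$, if this is positive. The event implies $u<H\le j$, so $cy^2\le(j-u)/N$. Together with (a), this proves the last claim.

(c) Stop at the first $j$ as in the statement. If the path is tame at $j$, then by (G3) its increment over the next $k$ steps has conditional mean $o(y)$ and variance $(4+o(1))y^2$. This increment is at most $-y$ with probability at least $1/4$. In that case monotonicity of $b^*$ forces $H\in[t-2k,t+k]$. So the probability in question is at most $4(3k+1)/N+o(y^2)\le13y^2$. ∎

**Proof of Lemma 2.** We give a quantitative form of Loynes' uniqueness argument for barriers [13].

Put $p_j=F_j(b)-F_{j+1}(b)$, and define $p_j^*(x)$ in the same way for the barrier $b^*+x$, where $x\ge0$. Consider the barrier $\max(b,b^*+x)$. The probability of first failing it at step $j$ is at most $p_j$ if $b_j>b_j^*+x$, and at most $p_j^*(x)$ otherwise. By (G2), $\sum_{j<t}|p_j^*(x)-1/N|\le Cx$. Hence

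$$F_t(b^*)-F_t(\max(b,b^*))\le Cx+\sum_{j<t}\Big(p_j-\frac1N\Big)\mathbf 1[b_j-b_j^*>x].\tag{20}$$

The left side is the probability we must bound. Average (20) over $x\in[0,\alpha]$, where $\alpha=\theta^{-9}$. The indicator becomes a number $\chi_j\in[0,1]$ that is a $(1/\alpha)$-Lipschitz function of $b_j-b_j^*$.

Divide $[0,t)$ into $O(1/w)$ blocks of at most $\lceil wN\rceil$ steps, where $w=\theta^{-38}$. By (10), each block satisfies

$$\Big|\sum(p_j-1/N)\Big|\le4\mu,\qquad\sum(p_j+1/N)\le Cw .$$

By (7), $|b_j|\le C\theta$, and $b$ can drop by at most $C\theta\sqrt w$ over $\lceil wN\rceil$ steps. Its oscillation on a block is therefore at most its net increase plus $C\theta\sqrt w$. Telescoping bounds the sum of these oscillations by $C\theta/\sqrt w$. By Lemma 1(a), the oscillations of $b^*$ sum to at most $C\theta$.

In each block, compare $\chi_j$ with its first value. The average of (20) is then at most

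$$C\alpha+\frac{C\mu}{w}+\frac{C\theta\sqrt w}{\alpha}=O(\theta^{-9}).\qquad∎$$

**Proof of Lemma 3.** By (10) and (12), replacing $b^+$ by $b^*$ loses only $o(\theta^{-2})$. We have

$$F_t(b^*-g)-F_t(b^*)\ge\sum_{t-k<j<t}\Pr\big(H=j,\ X(i)>b_i^*-g_i\text{ for }j\le i<t\big).\tag{21}$$

Discard the paths that are not tame at $H$, or that have $|X(H)-X(H-1)|>\theta^{-2}$. Their total probability is $o(\theta^{-2})$. Any other path with $H=j$ has $X(j)>b^*_{t-k}-\theta^{-2}$. It is counted in (21) provided that

$$\theta\big(X(i)-X(j)\big)+a\psi(v_i)>\theta(b_t^*-b_{t-k}^*)+\theta^{-1}\qquad(j\le i<t).$$

The right side is at most $K+o(1)$. Here $K$ is a constant by Lemma 1(b), and we may take $K=0$ when $t$ is flat.

By (G3), the process $r\mapsto\theta\big(X(j+\lfloor rN/\theta^2\rfloor)-X(j)\big)$ converges in law to $2B$ on bounded intervals. The convergence is uniform over $j$ and over tame pasts. Since $\Pr(H=j)=1/N$, Fatou's lemma bounds (21) below by $\theta^{-2}(I(a,K)-o(1))$, where

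$$I(a,K)=\int_0^R\Pr\big(2B(r)+a\psi(v-r)>K\text{ for all }r\in[0,v]\big)\,dv .$$

The integrand is positive wherever $a\psi(v)>K$. Taking $a$ large proves (a).

For (b), fix $v$ and $0<y<\psi(v)$. Choose $r_0\in(0,v)$ with $\psi(v-r)>y$ on $[0,r_0]$. For $K=0$ the integrand is at least

$$\Pr\Big(\min_{[0,v]}2B>-ay\Big)-\Pr\Big(\min_{[0,r_0]}2B>-ay,\ \min_{[r_0,v]}2B\in(-ay,0]\Big).$$

As $a\to0$, the first term is $(1+o(1))\,ay/\sqrt{2\pi v}$. The second is $O(a^2)$, by the Markov property at $r_0$ and the bounded density of a Brownian minimum. Fatou's lemma now gives

$$\liminf_{a\to0}\frac{I(a,0)}a\ge\int_0^\infty\frac{\psi(v)}{\sqrt{2\pi v}}\,dv .\qquad∎$$

## APPENDIX C (proof of Theorem 1)

Fix $0<\eta<\min(1,\varepsilon/\kappa)$. Put $\gamma_p=z_p(Wz)_p$ and $e_*=n^{1-(1-\eta)^2\kappa/2}$. With high probability,

$$\|W\|_{\rm op}\le3,\qquad\max|A_{pq}|\le2,\qquad\max|\gamma_p|\le4\theta,\qquad\sum_p\big(-\gamma_p-(1-\eta)\theta\big)_+\le e_* .$$

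The last bound follows from Markov's inequality. Thus the average $\gamma_P$ of $\gamma_p$ over any nonempty set $P$ satisfies

$$\gamma_P\ge-\min\Big((1-\eta)\theta+\frac{e_*}{|P|},\ 3\sqrt{\frac n{|P|}}\Big).\tag{22}$$

If $s$ has correlation $m$ with $z$, then $|Q(s)-\theta(nm^2-1)|\le3n$. Work on the event of Theorem 2. Any partition whose $Q$ is at least that of the first sweep's output has $|m|\ge m_*:=\delta^2/10$. Sweeps never decrease $Q$.

**Energy gap:** Let $s$ be balanced, and choose the sign of $z$ so that $m\ge0$. Let $M$ be the set of misclassified points, with $e=|M|\le n/2$. Write $z_M$ for $z$ set to zero outside $M$. Then

$$\Gamma(s):=Q(z)-Q(s)=4e\big(\theta(1-e/n)+\gamma_M\big)-4z_M^TWz_M .$$

Consequently

$$\Gamma\le21\theta e\ \text{ always},\qquad\Gamma\ge\eta\theta e\ \text{ if }e>e_*.\tag{23}$$

For the lower bound, use the first estimate in (22) when $e\le\eta n/6$, and the second otherwise.

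**Progress of a later sweep:** Suppose that a sweep after the first starts with $e>e_*$. Each side contains $e/2$ misclassified points. Before each of the first $\lceil e/4\rceil$ exchanges, we can therefore choose a set $P$ of unmoved misclassified points with $\lceil e/4\rceil$ points on each side.

Let $M'$ and $m'$ be the current error set and correlation. Then $|M'|\le3e/2\le3|P|$ and $m'\ge1-3e/n$. The current partition is $z-2z_{M'}$, so

$$\frac1{|P|}\sum_{p\in P}x_p\le-\theta m'-\gamma_P+6\sqrt{|M'|/|P|}\le-\theta m'-\gamma_P+11 .$$

The two selected margins sum to at most twice this average. By (2), the exchange increases $Q$ by at least $8(\theta m'+\gamma_P-13)$.

While $Q$ keeps increasing, $m'$ stays at least $m_*$, because it changes by at most $2/N$ per exchange. By (22) and induction, each of these exchanges gains

- at least $4m_*\theta$, if $e>\eta n/6$;
- at least $2\eta\theta$, if $e\le\eta n/6$.

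The sweep keeps its best prefix, so it gains at least $e/4$ times as much.

Since $|Q|=O(\theta n)$, the first case occurs in only $O(1/(m_*\eta))$ sweeps. In the second case, (23) shows that $\Gamma$ shrinks by a factor $1-\eta/42$. While $e>e_*$ we have $\eta\theta\le\Gamma\le21\theta n$. So $e\le e_*$ is reached within $C(\eta)\log n$ sweeps, for every fixed $\delta$ and all large $n$.

From then on $\Gamma\le21\theta e_*$, and (23) gives

$$e\le21e_*/\eta\le n^{1-\kappa/2+\varepsilon}.$$

This conclusion does not involve $\delta$. Letting $\delta\to0$ shows that it holds with high probability.

If $\kappa>2$, take $\eta$ so small that $e_*\to0$. Then $e=0$, and (23) shows that $\pm z$ are the only balanced maximizers of $Q$. ∎

## APPENDIX D (proof of Corollary 1)

Rotate $v$ onto the first axis. Let $u_p$ be the noise in that coordinate, and let $Y_p\in\mathbb R^d$ be the remaining noise. Then

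$$\frac{\langle I_p,I_q\rangle}{\sqrt{nd}}=\frac\theta nz_pz_q+\frac{\langle Y_p,Y_q\rangle}{\sqrt{nd}}+\frac{\|v\|(z_pu_q+z_qu_p)+u_pu_q}{\sqrt{nd}} .$$

We use the following theorem [3, 9]. If $d/n^3\to\infty$, then the array $(\langle Y_p,Y_q\rangle/\sqrt d)_{p<q}$ is within $o(1)$ in total variation of an i.i.d. standard Gaussian array.

After this replacement, the last term is an independent shift. Its expected Kullback–Leibler cost is $O(n^2(\|v\|^2+1)/d)=o(1)$. The rescaled affinities are therefore within $o(1)$ in total variation of model (3), and Theorem 1 applies.

Put $\Delta=\sqrt{d\log n}$. With high probability, all diagonal Gram entries are $d+O(\Delta)$ and all other entries are $O(\Delta)$. For every balanced partition and every point, the squared distance to the other mean then exceeds the squared distance to its own mean by $2d/N-O(\Delta)$. This is positive because $d\ge n^4$. ∎
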